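\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\par{\em Proof.}}{\hfill$\square$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ad}{\mathrm{ad}}

\begin{document}

\title{The fourth-root barrier for WR-HSS type iteration methods\\
for linear differential equations with smooth coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
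\maketitle

\begin{abstract}
We study the system $\dot x+(H(t)+S(t))x=f$, where $S(t)$ is skew-Hermitian and
$I\le H(t)\le\kappa I$. Waveform relaxation with the Hermitian/skew-Hermitian
splitting (WR-HSS) takes of order $\sqrt\kappa$ iterations per digit. We determine
how far this can be improved in continuous time by methods that reach $H$ through
parallel rounds of shifted solves with, or other functions of, the individual
matrices $H(t)$. Suppose that $H(t)$, transported by the flow of $S(t)$, has
H\"older norm of order $\theta\ge0$ at most $\kappa$. We prove that, for fixed
$\theta$, large $\kappa$ and small $\varepsilon$, the optimal worst-case number of
rounds for the $L^2$ error $\varepsilon\|f\|$ is of exact order
$\kappa^{1/(2+\min\{\theta,2\})}\ln(1/\varepsilon)$. A multilevel variant of WR-HSS
attains it. Thus two derivatives turn the square root into a fourth root, and
further derivatives do not lower the exponent. The barrier comes from a symmetric
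matrix polynomial of degree two in $t$ whose kernel carries a solitary wave. For
integer $\theta$ the same order is optimal for constant matrices, with the iterated
commutators of $S$ with $H$ in place of the derivatives.
\end{abstract}

\section{Introduction}\label{sec-intro}

Our starting point is the unsteady elliptic problem
\begin{equation}\label{pde}
\frac{\partial u}{\partial t}-\nabla\cdot[a(x,t)\nabla u]+\nabla\cdot[b(x,t)u]=g(x,t).
\end{equation}
Discretizing it in space and scaling out the mass matrix gives a system of linear
differential equations. When this system is positive definite, a choice of the unit
of time brings it to the form
\begin{equation}\label{lde}
\cL x=\dot x(t)+(H(t)+S(t))\,x(t)=f(t),\qquad I\le H(t)\le\kappa I,
\end{equation}
with $H(t)\in\C^{r\times r}$ Hermitian and $S(t)\in\C^{r\times r}$ skew-Hermitian.

Waveform relaxation (WR) methods \cite{LRS,MN} solve such systems by iterating on
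whole functions of time. Yang \cite{Yang} observed that $\dd/\dd t$ belongs to the
skew-Hermitian part of $\cL$, and used this to carry the Hermitian/skew-Hermitian
splitting (HSS) method of Bai, Golub and Ng \cite{BGN} over to (\ref{lde}) with
constant coefficients. The resulting WR-HSS method gains a digit in
$O(\sqrt\kappa)$ iterations, whatever $S$ is. Its Hermitian half step consists of
shifted solves that are independent of one another across time, so they form one
parallel \emph{round}. We ask how few such rounds can suffice.

Very few suffice in two known situations with $S=0$. If $H$ is constant, numerical
Laplace inversion needs one round \cite{SST}. If all the $H(t)$ are uniformly
spectrally equivalent to one matrix, the solver of Neum\"uller and Smears \cite{NS}
for the implicit Euler scheme converges at a mesh-independent rate. Smoothness in
time does not imply either assumption. In (\ref{pde}) with $b=0$, bounded time
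derivatives of $a$ give bounds of the same order for $H$ and for its derivatives.
But if $a$ is nearly degenerate or strongly anisotropic, the matrices at two
different times may be far from equivalent.

We therefore assume only that $H$, transported by the flow of $S$, has H\"older norm
of order $\theta$ at most $\kappa$. Let $N(\theta,\kappa,\varepsilon)$ be the least
number of rounds that guarantees the $L^2$ error $\varepsilon\|f\|$ in every
dimension; see Subsection \ref{sub-rounds} for the definitions. For fixed
$\theta\ge0$, large $\kappa$ and small $\varepsilon$, we prove in Theorem
\ref{th-main} that
\begin{equation}\label{main}
N(\theta,\kappa,\varepsilon)\asymp\kappa^{1/(2+\theta_*)}\ln\frac1\varepsilon,
\qquad\theta_*=\min\{\theta,2\}.
\end{equation}
The exponent stops at $1/4$ because of the following example (Theorem
\ref{th-quadratic}). For every $k$ there is a matrix polynomial
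$H(t)=H_0+tH_1+t^2H_2\ge I$, with coefficients of norm $O(k^4)$, for which $k$
rounds cannot solve $\dot x+H(t)x=0$, $\|x(0)\|=1$, to accuracy $1/4$ at $t=1$.
For polynomials of degree one, a logarithmic number of rounds is enough.

These results also apply to constant matrices, the setting of \cite{Yang}. If
$H\ge I$, then
\begin{equation}\label{commutators}
O\Big(1+\min\big\{\|H\|^{1/2},\ \|[S,H]\|^{1/3},\ \|[S,[S,H]]\|^{1/4}\big\}\Big)
\end{equation}
rounds per digit suffice. None of the three exponents can be lowered, and bounding
any fixed number of higher commutators by $\kappa$ does not give an exponent below
$1/4$. We know of no earlier bounds of the form (\ref{main}) with $\theta>0$. Our
lower bounds are worst-case statements about classes of matrices; the examples are
not claimed to be discretizations of (\ref{pde}).

Several tools in the proofs are classical. Testing a parabolic equation with a
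Hilbert transform in time goes back to Kaplan \cite{Kaplan}; see \cite{SZ} for its
numerical use. Our preconditioner is an additive multilevel one in the sense of
\cite{BPX}. Positivity is combined with second differences as in Glaeser's
inequality \cite{Glaeser}, and a similar balance between a shift and a H\"older
exponent occurs for weakly hyperbolic equations \cite{CJS}. That a stiff flow
follows the parallel transport of a moving kernel is the adiabatic principle
\cite{Kato,AFGG}. Lower bounds from chains that are uncovered one link at a time go
back to Nemirovski and Yudin \cite{NY}; for randomized algorithms and a single
matrix see \cite{Chewi,DEM}.

Section \ref{sec-methods} recalls the WR-HSS method, defines the class of methods
and introduces the multilevel method. Its convergence is analyzed in Section
\ref{sec-conv}, and its cost is counted in Section \ref{sec-impl}. The examples and
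the lower bounds occupy Section \ref{sec-examples}, and Section \ref{sec-concl}
concludes.

{\bf Notations:} $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm
of a matrix. The space $\LL=L^2(\R;\C^r)$ has the inner product $(\cdot,\cdot)$,
which also denotes duality pairings, and the norm $\|\cdot\|_{\LL}$. For a positive
definite matrix function $W$ we put $\|x\|_W^2=(Wx,x)$. The unitary Fourier
transform of $x$ is $\tilde x$, and $\ad_SH=[S,H]=SH-HS$. The letters $c$ and $C$
denote positive constants, which are absolute unless they carry a subscript.

\section{The WR-HSS method, $m$-round methods and the multilevel method}
\label{sec-methods}

As in \cite{Yang}, we pose (\ref{lde}) on the whole real axis with $f\in\LL$. We
take $H$ continuous, and $S$ bounded and piecewise continuous. Then
$\cL=\cH+\cS$, where $\cH$ is multiplication by $H(t)$ and $\cS=\dd/\dd t+S(t)$ is
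skew-adjoint with domain $H^1(\R;\C^r)$. Hence $\cL$ is invertible and
$\|\cL^{-1}\|\le1$. We write $x_\star=\cL^{-1}f$. If $f$ vanishes for $t<0$, so does
$x_\star$.

\subsection{The WR-HSS method}

{\bf The WR-HSS method.} {\it Fix $\alpha>0$. Starting from $x^{(0)}$, solve for
$n=0,1,\ldots$}
\[
\left\{\begin{array}{rcl}
(\alpha I+\cH)\,x^{(n+\frac12)}&=&(\alpha I-\cS)\,x^{(n)}+f,\\[2pt]
(\alpha I+\cS)\,x^{(n+1)}&=&(\alpha I-\cH)\,x^{(n+\frac12)}+f.
\end{array}\right.
\]

In the variable $(\alpha I+\cS)x$ the iteration operator is $\mathcal{CU}$, with
\[
\mathcal C=(\alpha I-\cH)(\alpha I+\cH)^{-1},\qquad
\mathcal U=(\alpha I-\cS)(\alpha I+\cS)^{-1}.
\]
Here $\mathcal U$ is unitary and $\mathcal C$ is Hermitian, of norm
\[
\sigma(\alpha)=\sup_t\max_{\lambda\in\lambda(H(t))}
\left|\frac{\alpha-\lambda}{\alpha+\lambda}\right|.
\]
So every step contracts the error by $\sigma(\alpha)$ in the norm
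$\|(\alpha I+\cS)\cdot\|_{\LL}$. For constant coefficients this is
\cite[Theorem 3.2]{Yang}.

The bound is always attained. Conjugation by $e^{\imath\omega t}$ leaves
$\mathcal C$ unchanged and turns $\mathcal U$ into
$-I+2\alpha((\alpha+\imath\omega)I+\cS)^{-1}$. By the spectral theorem, this tends
strongly to $-I$ as $\omega\to\infty$. Therefore
$\|(\mathcal{CU})^n\|\ge\|\mathcal C^n\|=\sigma(\alpha)^n$, and we have the following.

\begin{theorem}\label{th-exact}
For every system (\ref{lde}) and every $\alpha>0$, the spectral radius of the
WR-HSS iteration operator on the domain of $\cS$ equals $\sigma(\alpha)$.
\end{theorem}

If the bounds $1$ and $\kappa$ in (\ref{lde}) are sharp, the best factor is thus
$(\sqrt\kappa-1)/(\sqrt\kappa+1)$, whatever the smoothness or the convection. This
rules out the much smaller spectral radius suggested in \cite[Remark 3.1]{Yang}; the
computations there use a bounded range of frequencies. An improvement requires a
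different method.

\subsection{The $m$-round methods}\label{sub-rounds}

Let $\cV_0\subset\C^r$ be the smallest subspace that is invariant under all $S(t)$
and contains the data, that is, almost all values of $f$ and the initial value if one
is prescribed. Let $\cV_{m+1}$ be the smallest subspace that is invariant under all
$S(t)$ and contains
\[
\phi(H(t))\,v\qquad\mbox{for all } v\in\cV_m,\ \mbox{all } t
\mbox{ and all functions }\phi:\R\to\C .
\]
An \emph{$m$-round method} is any rule that returns a waveform with values in $\cV_m$.

Thus a round may contain any number of products and shifted solves, at any times and
with any complex shifts. Operations with $S$, scalar operations in time and inner
products are free. The first $m$ WR-HSS iterations from $x^{(0)}=0$ form an $m$-round
method. This remains true with variable, time-dependent or convolution parameters and
with polynomial acceleration. Windowing and time stepping are included if the rounds
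of successive windows are added. The definition excludes access to the entries of
$H$, and solves with combinations of the $H(t)$ at different times, such as time
averages.

To measure smoothness, let $U(t)$ be the unitary solution of $\dot U=-SU$, $U(0)=I$.
Then
\begin{equation}\label{frame}
U^*\cS U=\frac{\dd}{\dd t},\qquad U^*\cL U=\frac{\dd}{\dd t}+\hat H(t),\qquad
\hat H=U^*HU .
\end{equation}
The class $\mathbf C(0,\kappa)$ consists of all systems (\ref{lde}), in all
dimensions. Let $\theta=p+\vartheta$ with an integer $p\ge0$ and $0<\vartheta\le1$.
The class $\mathbf C(\theta,\kappa)$ consists of the systems that also satisfy
\[
\|\hat H^{(j)}(t)\|\le\kappa\quad(0\le j\le p),\qquad
\|\hat H^{(p)}(t)-\hat H^{(p)}(s)\|\le\kappa|t-s|^{\vartheta}\qquad(s,t\in\R).
\]
If $S=0$, then $\hat H=H$. If $H$ and $S$ are constant, then
$\hat H(t)=e^{tS}He^{-tS}$, and for integer $\theta$ the conditions say that
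$\|\ad_S^jH\|\le\kappa$ for $0\le j\le\theta$.

We define $N(\theta,\kappa,\varepsilon)$ as the least $m$ for which some $m$-round
method returns an $x$ with $\|x-x_\star\|_{\LL}\le\varepsilon\|f\|_{\LL}$, for every
system in $\mathbf C(\theta,\kappa)$ and every $f\in\LL$.

\subsection{The multilevel WR-HSS method}

The method has one parameter $k\ge1$. Put $a_j=2^{j+1}k$ for $j\ge0$, and
\[
\pi_0(s)=\frac{a_0}{a_0+s},\qquad
\pi_j(s)=\frac{\sqrt3\,a_{j-1}s}{(a_{j-1}+s)(a_j+s)}\quad(j\ge1).
\]
The operators $\pi_j(\cS)$ are made of shifted skew-Hermitian solves. We combine them
with shifted Hermitian solves in the preconditioner
\begin{equation}\label{Q}
\cQ=\sum_{j\ge0}\pi_j(\cS)^*\,\mathcal R_j\,\pi_j(\cS),\qquad
\mathcal R_j=\begin{cases}(ka_jI+\cH)^{-1},&ka_j\le\kappa,\\
(ka_j)^{-1}I,&ka_j>\kappa.\end{cases}
\end{equation}
The pair $u_\star=(x_\star,kx_\star)$ satisfies $\cM u_\star=F$, where
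\[
\cM=\begin{pmatrix}k\cQ\cS&\cQ\cH\\-I&k^{-1}I\end{pmatrix},\qquad
F=\begin{pmatrix}k\cQ f\\0\end{pmatrix}.
\]
On pairs $u=(x,z)$ and $u'=(x',z')$ we use the inner product
$(u,u')_{\ZZ}=(\cQ^{-1}x,x')+(\cH z,z')$, which Lemma \ref{lem-Q} justifies. Then
\begin{equation}\label{form}
(\cM u,u')_{\ZZ}=k(\cS x,x')+(\cH z,x')-(\cH x,z')+k^{-1}(\cH z,z').
\end{equation}
So the adjoint $\cM^\dagger$ is obtained from $\cM$ by changing the signs of all
blocks except $k^{-1}I$.

\medskip
{\bf The multilevel WR-HSS method.} {\it Starting from $u^{(0)}=0$, apply the
conjugate gradient method in the inner product $(\cdot,\cdot)_{\ZZ}$ to
\[
\cM^\dagger\cM\,u=\cM^\dagger F,
\]
and return the first component $x^{(n)}$ of the $n$-th iterate $u^{(n)}$.}

\section{Convergence analysis of the multilevel WR-HSS method}\label{sec-conv}

By (\ref{frame}) we may assume in the proofs that $S=0$, so that $\hat H=H$ and
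$\cS=D:=\dd/\dd t$. The analysis rests on one condition on the weight
$W(t)=\hat H(t)+k^2I$:
\begin{equation}\label{cond}
W(t)\le3W(s)\qquad\mbox{whenever }|t-s|\le1/k .
\end{equation}

\begin{lemma}\label{lem-cond}
Condition (\ref{cond}) holds in the class $\mathbf C(\theta,\kappa)$ with
$k=\kappa^{1/(2+\theta_*)}$. For constant $H$ and $S$ it holds with
$k=\max\{1,\|\ad_S^jH\|^{1/(2+j)}\}$, for each of $j=0,1,2$.
\end{lemma}

\begin{proof}
The second difference $\hat H(s+\delta)-2\hat H(s)+\hat H(s-\delta)$ has norm at most
$2\kappa|\delta|^{\theta_*}$ in the first case, and at most
$2\|\ad_S^jH\|\,|\delta|^j$ in the second. For $|\delta|\le1/k$ both bounds are at
most $2k^2$. Since $\hat H(s-\delta)\ge0$, we get
$\hat H(s+\delta)\le2\hat H(s)+2k^2I$, which implies (\ref{cond}).
\end{proof}

We assume (\ref{cond}) for the rest of this section.

\medskip
{\bf Estimates for the preconditioner.} The weight $W$ need not commute with filters
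in time. The next lemma takes the place of commutativity.

\begin{lemma}\label{lem-mult}
Let $g_0,g_1,\ldots$ be scalar functions, analytic in a neighborhood of the strip
$|\Re s|\le k$, with $\sum_j|g_j(s)|^2\le M^2$ in the strip. Then
\[
\sum_j\|g_j(D)x\|_W^2\le CM^2\|x\|_W^2,\qquad
\Big\|\sum_jg_j(D)^*y_j\Big\|_W^2\le CM^2\sum_j\|y_j\|_W^2 .
\]
\end{lemma}

\begin{proof}
Put $Tx=(g_j(D)x)_j$, and measure sequences by the square root of the sum of the
squared norms. If $x$ has compact support, the Paley--Wiener theorem and Plancherel's
identity on the lines $\Re s=\pm k$ give
$\|e^{\pm kt}Tx\|_{\LL}\le M\|e^{\pm kt}x\|_{\LL}$. With $\mathbf 1_i$ the indicator of
$[i/k,(i+1)/k)$, it follows that
\[
\|\mathbf 1_iT\mathbf 1_lx\|_{\LL}\le Me^{1-|i-l|}\|\mathbf 1_lx\|_{\LL}.
\]
The operator $T$ commutes with the constant matrix $W(l/k)^{1/2}$. By (\ref{cond}) we
have $W(t)\le3^{|i-l|+1}W(l/k)$ on the $i$-th interval and $W(l/k)\le3W(t)$ on the
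$l$-th. Hence
\[
\|\mathbf 1_iT\mathbf 1_lx\|_W\le3eM\,(\sqrt3/e)^{|i-l|}\,\|\mathbf 1_lx\|_W .
\]
As $\sqrt3<e$, Young's inequality for sequences gives the first estimate. The weight
$W^{-1}$ also satisfies (\ref{cond}), and the second estimate is the dual of the first
one for that weight.
\end{proof}

Write $\langle s\rangle=(a_0^2+|s|^2)^{1/2}$. Let $\XX=H^{1/2}(\R;\C^r)$ with the norm
\[
\|x\|_{\XX}^2=\|x\|_H^2+k\int\langle\omega\rangle\,\|\tilde x(\omega)\|^2\,\dd\omega .
\]
Since $\langle\omega\rangle\ge2k$ and $H\ge I$, we have
\begin{equation}\label{norms}
k\|x\|_{\LL}\le\|x\|_W\le\|x\|_{\XX},\qquad\|x\|_W\le\sqrt2\,k\|x\|_H .
\end{equation}

\begin{lemma}\label{lem-Q}
The operator $\cQ$ is an isomorphism from the dual space $\XX'$ onto $\XX$, and
$c\|x\|_{\XX}^2\le(\cQ^{-1}x,x)\le C\|x\|_{\XX}^2$.
\end{lemma}

\begin{proof}
For real $\omega$ and $j\ge1$,
\[
|\pi_j(\imath\omega)|^2=\frac{a_j^2}{a_j^2+\omega^2}-\frac{a_{j-1}^2}{a_{j-1}^2+\omega^2},
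\qquad\mbox{so that}\qquad\sum_{j\ge0}|\pi_j(\imath\omega)|^2=1 .
\]
In the strip $|\Re s|\le k$ we have $|a_j+s|\ge\max\{a_j/2,|s|\}$. This gives
$|\pi_j(s)|\le C\min\{a_j/\langle s\rangle,\langle s\rangle/a_j\}$, and summing
geometric series,
\begin{equation}\label{sums}
\sum_j|\pi_j(s)|^2\,(a_j/\langle s\rangle)^i\le C,\qquad i=-1,0,1 .
\end{equation}

Let $\YY$ be the space of sequences $y=(y_j)$ with
$\|y\|_{\YY}^2=\sum_j(\mathcal R_j^{-1}y_j,y_j)<\infty$. Because $H\le\kappa I$ and
$ka_j\ge2k^2$, this quantity is equivalent to
$\sum_j(\|y_j\|_W^2+ka_j\|y_j\|_{\LL}^2)$ with absolute constants. Define
\[
Tx=(\pi_j(D)x)_j,\qquad Ey=\sum_j\pi_j(D)^*y_j,\qquad\mbox{so that } ET=I.
\]
Lemma \ref{lem-mult}, (\ref{norms}) and (\ref{sums}) with $i=0,1$ give
$\|Tx\|_{\YY}\le C\|x\|_{\XX}$. The Cauchy--Schwarz inequality and (\ref{sums}) with
$i=-1$ give
\[
\langle\omega\rangle\Big\|\sum_j\overline{\pi_j(\imath\omega)}\,\tilde y_j(\omega)\Big\|^2
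\le C\sum_ja_j\|\tilde y_j(\omega)\|^2 .
\]
Together with Lemma \ref{lem-mult}, this gives $\|Ey\|_{\XX}\le C\|y\|_{\YY}$. Now for
$\varphi\in\XX'$,
\[
(\varphi,\cQ\varphi)=\sum_j(\mathcal R_j\pi_j(D)\varphi,\pi_j(D)\varphi)
=\sup_{y\ne0}\frac{|(\varphi,Ey)|^2}{\|y\|_{\YY}^2}.
\]
The supremum is at most $C\|\varphi\|_{\XX'}^2$ by the bound on $E$. Taking $y=Tx$
shows that it is at least $c\|\varphi\|_{\XX'}^2$. The lemma follows by duality.
\end{proof}

{\bf Estimates for the iteration.} We now know that $\ZZ=\XX\times\LL$ is a Hilbert
space, in which $\|u\|_{\ZZ}^2$ is equivalent to $\|x\|_{\XX}^2+\|z\|_H^2$.

\begin{lemma}\label{lem-M}
For all $u\in\ZZ$ we have $ck^{-1}\|u\|_{\ZZ}\le\|\cM u\|_{\ZZ}\le C\|u\|_{\ZZ}$.
\end{lemma}

\begin{proof}
The upper bound follows from (\ref{form}) and
$k|(Dx,x')|\le\|x\|_{\XX}\|x'\|_{\XX}$.

For the lower bound, let $u=(x,z)$, $\cM u=(x_1,z_1)$ and $\eta=\|\cM u\|_{\ZZ}$.
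Take real parts in (\ref{form}) with $u'=u$, and apply (\ref{norms}) to
$x=k^{-1}z-z_1$. This gives
\begin{equation}\label{zx}
\|z\|_H^2\le k\eta\|u\|_{\ZZ},\qquad\|x\|_W\le\sqrt2\,(\|z\|_H+k\eta).
\end{equation}
Let $y=g(D)x$ with $g(s)=s(a_0^2-s^2)^{-1/2}$. The function $g$ is analytic for
$|\Re s|<2k$. For $|\Re s|\le k$ we have $|a_0\pm s|\ge|s|$, so $|g(s)|\le1$. By Lemma
\ref{lem-mult} and (\ref{norms}), $\|y\|_W\le C\|x\|_W$ and
$\|y\|_{\XX}\le C\|x\|_{\XX}$. Moreover,
\[
(Dx,y)=\int\frac{\omega^2}{\langle\omega\rangle}\|\tilde x\|^2\,\dd\omega
\ge\int\langle\omega\rangle\|\tilde x\|^2\,\dd\omega-2k\|x\|_{\LL}^2 .
\]
Since $kDx=\cQ^{-1}x_1-\cH z$, we obtain
\[
\|x\|_{\XX}^2\le2\|x\|_W^2+k(Dx,y)
\le2\|x\|_W^2+C\eta\|x\|_{\XX}+C\|z\|_H\|x\|_W .
\]
Inserting (\ref{zx}) yields $\|u\|_{\ZZ}^2\le C(k\eta\|u\|_{\ZZ}+k^2\eta^2)$, and so
$\|u\|_{\ZZ}\le Ck\eta$.
\end{proof}

For a Hermitian operator with spectrum in $[\lambda_1,\lambda_2]\subset(0,\infty)$,
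$n$ conjugate gradient steps multiply the energy norm of the error by at most
$2\exp(-2n\sqrt{\lambda_1/\lambda_2})$; see \cite{Daniel}. Lemma \ref{lem-M} therefore
gives $\|F-\cM u^{(n)}\|_{\ZZ}\le2e^{-cn/k}\|F\|_{\ZZ}$. Since
$\mathcal R_j\le k^{-2}I$, we have $\|F\|_{\ZZ}^2=k^2(f,\cQ f)\le\|f\|_{\LL}^2$.
Finally, (\ref{norms}) and Lemma \ref{lem-M} give
\[
\|x^{(n)}-x_\star\|_{\LL}\le Ck^{-1}\|u^{(n)}-u_\star\|_{\ZZ}\le C\|F-\cM u^{(n)}\|_{\ZZ}.
\]
We have proved the following theorem.

\begin{theorem}\label{th-upper}
Let the system (\ref{lde}) satisfy (\ref{cond}) with $k\ge1$, and let $f\in\LL$. Then
the multilevel WR-HSS method with parameter $k$ satisfies
\[
\|x^{(n)}-x_\star\|_{\LL}\le Ce^{-cn/k}\|f\|_{\LL},\qquad n=0,1,2,\ldots,
\]
with absolute constants $c$ and $C$. In particular, this holds for the values of $k$
in Lemma \ref{lem-cond}.
\end{theorem}

\section{Implementation details}\label{sec-impl}

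At most $\log_2\kappa$ terms of (\ref{Q}) involve $\cH$. Each contains one Hermitian
half step of the WR-HSS method, with the real shift $ka_j$, and these half steps are
independent. The remaining terms add up to a fixed scalar function of $\cS$. For
$S=0$ this is a convolution in time and needs no spatial operation. So $\cQ$ costs one
round, and each of $\cM$ and $\cM^\dagger$ costs two.

The operator $\cQ^{-1}$ is never applied. Every first component that occurs has the
form $x=\cQ\varphi$ with $\varphi$ known, and then
$\|(x,z)\|_{\ZZ}^2=(\varphi,x)+(\cH z,z)$. A conjugate gradient step thus takes a
bounded number of rounds. Theorem \ref{th-upper} now gives (\ref{commutators}) and
\begin{equation}\label{upper}
N(\theta,\kappa,\varepsilon)\le C\kappa^{1/(2+\theta_*)}\ln\frac1\varepsilon,
\qquad\kappa\ge1,\quad0<\varepsilon\le\tfrac12 .
\end{equation}

Unlike WR-HSS, the multilevel method is not causal, because
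$\pi_j(\cS)^*=\pi_j(-\cS)$ integrates backward in time. It can still be used on a
window $[0,\mathrm T]$ on which (\ref{cond}) holds, with $x(0)=0$. One extends $H$ by
its end values and extends $S$ and $f$ by zero, which preserves (\ref{cond}).

\section{Extremal examples}\label{sec-examples}

Our basic examples have $S=0$ and $H=I+K$, with $K(t)$ real symmetric and positive
semidefinite. A \emph{chain of length $k$} consists of such a function $K$, of class
$C^\infty$ and with compact support in $(0,3)$, subspaces
$E_0\subset\cdots\subset E_k$, and unit vectors $v\in E_0$ and $w\perp E_k$, such that
\begin{itemize}
\item[(C1)] $\phi(K(t))E_j\subset E_{j+1}$ for all $\phi$, all $t$ and $0\le j<k$;
\item[(C2)] the solution of $\dot y=-Ky$, $y(0)=v$, satisfies $\|y(3)-w\|\le1/4$.
\end{itemize}
Real subspaces are identified with their complexifications. The aim is to build long
chains with small derivatives. We verify (C2) by the following adiabatic estimate.

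\begin{lemma}\label{lem-follow}
On $[t_0,t_1]$, let $K\ge0$ be continuous and let $z$ be of class $C^1$, with $Kz=0$
and $\dot z=K^{1/2}\xi+\zeta$. If $\dot y=-Ky$ and $y(t_0)=z(t_0)$, then
\[
\|y(t_1)-z(t_1)\|\le\Big(\frac12\int_{t_0}^{t_1}\|\xi\|^2\dd t\Big)^{1/2}
+2\int_{t_0}^{t_1}\|\zeta\|\,\dd t .
\]
\end{lemma}

\begin{proof}
The difference $e=y-z$ satisfies $\dot e=-Ke-K^{1/2}\xi-\zeta$. Completing the square
gives $\frac{\dd}{\dd t}\|e\|^2\le\frac12\|\xi\|^2+2\|\zeta\|\|e\|$. Hence
$M=\max\|e\|$ satisfies $M^2\le\frac12\int\|\xi\|^2+2M\int\|\zeta\|$, which implies the
claim.
\end{proof}

We fix two $C^\infty$ functions. The cutoff $\chi\ge0$ has compact support in $(0,3)$
and equals $1$ on $[1,2]$. The ramp $\tau$ equals $0$ for $t\le1$ and $1$ for $t\ge2$,
and $0\le\tau'\le2$. Note that $\int(\tau')^2\le2$.

\subsection{The case $\theta\le2$}\label{sub-rough}

Let $\ell=k+1$ and let $e_0,\ldots,e_\ell$ be the standard basis of $\R^{\ell+1}$. For
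$0\le j<\ell$ and $s=\ell t-3j\in[0,3]$, put $\varphi=\frac\pi2\tau(s)$ and
\[
z=\cos\varphi\,e_j+\sin\varphi\,e_{j+1},\qquad
z_\perp=-\sin\varphi\,e_j+\cos\varphi\,e_{j+1},\qquad
K(t)=(2\pi\ell)^2\chi(s)\,z_\perp z_\perp^T .
\]
Take $E_j=\mathrm{span}\{e_0,\ldots,e_j\}$, $v=e_0$ and $w=e_\ell$. At each time $K$
acts on only two consecutive coordinates, so (C1) holds. Lemma \ref{lem-follow} applies
with $\zeta=0$ and $\xi=\dot\varphi\,z_\perp/(2\pi\ell)$. Since
$\int_0^3\dot\varphi^2\dd t\le\pi^2\ell^2/2$, it gives (C2). We obtain a chain of length
$k$ with
\begin{equation}\label{rough}
\|K^{(i)}(t)\|\le C_i\,k^{2+i},\qquad i=0,1,2,\ldots.
\end{equation}

\subsection{The case $\theta>2$}\label{sub-smooth}

In the first example the links are switched on and off one after another, so every
derivative costs a factor $k$. A polynomial in $t$ cannot switch a link off. We
therefore keep all links active, and tune them so that a wave passes through without
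loss. The next lemma provides the wave.

\begin{lemma}\label{lem-wave}
Let $J:\R\to(0,\infty)$ be continuous, bounded and integrable, with
$\int_{-1/2}^{1/2}J\ge\pi/2$. Then there are $\nu\in(0,1]$, a probability density
$\mu\le J$ and a $C^1$ function $\psi\ge0$ such that $\psi(s)^2=\int_{s-1}^s\mu$ and
\begin{equation}\label{wave}
\psi'(s)=\nu\,\big[J(s)\psi(s+1)-J(s-1)\psi(s-1)\big],\qquad s\in\R .
\end{equation}
\end{lemma}

\begin{proof}
Fix $0<\delta\le1$. For a probability density $\mu$ put
\[
\psi_\mu(s)=\Big(\delta+\int_{s-1}^s\mu\Big)^{1/2},\qquad
\Phi(\mu)(s)=2J(s)\,\psi_\mu(s)\,\psi_\mu(s+1).
\]
Since $\psi_\mu(s)^2+\psi_\mu(s+1)^2\le1+2\delta$, we have
$2\delta J\le\Phi(\mu)\le(1+2\delta)J$. The probability densities bounded by
$(1+2\delta)J/(2\delta\int J)$ form a nonempty closed convex subset of $L^1(\R)$, and
$\mu\mapsto\Phi(\mu)/\int\Phi(\mu)$ maps this set continuously into itself. On this set
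the functions $\psi_\mu$ are uniformly bounded and uniformly Lipschitz. By the
Arzel\`a--Ascoli theorem and dominated convergence, the image is relatively compact.
Schauder's fixed point theorem gives a density with
\[
\mu=\nu\,\Phi(\mu),\qquad\nu=\frac1{\int\Phi(\mu)}\ge\frac1{3\int J}.
\]
This density is continuous and positive. The function $\psi=\psi_\mu$ satisfies
$2\psi(s)\psi'(s)=\mu(s)-\mu(s-1)$, and division by $2\psi(s)>0$ gives (\ref{wave}).

To bound $\nu$ from above, put $m(s)=\int_{-1/2}^s\mu$ and $m_1=m(1/2)$. For $|s|<1/2$
we have $\psi(s)^2\ge m(s)$ and $\psi(s+1)^2\ge m_1-m(s)$. Hence
\[
\pi=\int_{-1/2}^{1/2}\frac{m'(s)\,\dd s}{\sqrt{m(s)(m_1-m(s))}}
\ge2\nu\int_{-1/2}^{1/2}J\ge\nu\pi ,
\]
so $\nu\le1$.

Now let $\delta\to0$. The functions $\psi$ are bounded by $\sqrt2$, and by (\ref{wave})
they are uniformly Lipschitz. Along a subsequence, $\nu$ converges to a number in
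$(0,1]$ and $\psi$ converges locally uniformly. Then
$\mu=2\nu J\psi\,\psi(\cdot+1)\le(1+2\delta)J$ converges pointwise and in $L^1$. Passing
to the limit in the definition of $\psi_\mu$ and in the integrated form of (\ref{wave})
proves the lemma.
\end{proof}

{\bf The matrix polynomial.} Let $\beta=1/10$ and $\rho(s)=(s^2+\beta^2)^{1/2}$, and put
\[
J(s)=\frac{\beta}{\rho(s)^2}\cdot\frac{\rho(s-1)}{\sqrt{\rho(s)^2+\rho(s-1)^2}}
\cdot\frac{\rho(s+1)}{\sqrt{\rho(s)^2+\rho(s+1)^2}} .
\]
Then $0<J(s)\le\min\{10,\beta/s^2\}$. For $|s|\le1/5$ we have $\rho(s)^2\le0.05$ and
$\rho(s\pm1)^2\ge0.65$, so
\[
\int_{-1/2}^{1/2}J\ge\frac{13}{14}\cdot2\arctan2>2>\frac\pi2 .
\]
Take $\nu$, $\mu$ and $\psi$ from Lemma \ref{lem-wave}. With
$\bar\nu=\sqrt{1-\nu^2}$, the matrix
\[
\Omega=\begin{pmatrix}0&-\nu&-\bar\nu&0\\ \nu&0&0&\bar\nu\\
\bar\nu&0&0&-\nu\\0&-\bar\nu&\nu&0\end{pmatrix}
\]
satisfies $\Omega^T=-\Omega$ and $\Omega^2=-I$.

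Set $d=100$, $\ell=k+2d+1$ and $n=\ell+2d$. Split $\R^{4(n+1)}$ into cells
$j=0,\ldots,n$, where cell $j$ has the basis $e_{j,1},\ldots,e_{j,4}$. Let $P$ be the
orthogonal projector whose kernel is spanned by the vectors $e_{j,2}+e_{j+1,1}$,
$0\le j<n$. Define
\begin{equation}\label{K0}
K_0(s)=G(s)^TP\,G(s),\qquad G(s)=\bigoplus_{j=0}^n\big(\beta I+(s-j)\Omega\big).
\end{equation}
This is a block tridiagonal polynomial of degree two, positive semidefinite for all
real $s$.

Put $\rho_j=\rho(s-j)$ and $\varphi_j=\arctan((s-j)/\beta)$. Then $G=\Delta R$, where
$\Delta=\bigoplus\rho_jI$ and $R=\bigoplus e^{\varphi_j\Omega}$ is orthogonal. The matrix
$\Delta P\Delta$ is block diagonal. On each plane $\mathrm{span}\{e_{j,2},e_{j+1,1}\}$ it
has the eigenvalues $(\rho_j^2+\rho_{j+1}^2)/2$ and $0$, with the unit null vector
\[
b_j=\frac{\rho_{j+1}\,e_{j,2}+\rho_j\,e_{j+1,1}}{\sqrt{\rho_j^2+\rho_{j+1}^2}} .
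\]
On every other coordinate of cell $j$ it equals $\rho_j^2$. Since
$\phi(K_0)=R^T\phi(\Delta P\Delta)R$, we conclude the following.
\begin{itemize}
\item[(a)] Every function of $K_0(s)$ couples only neighboring cells.
\item[(b)] The vectors $R^Tb_j$, $0\le j<n$, form an orthonormal basis of $\ker K_0(s)$,
and all nonzero eigenvalues of $K_0(s)$ are at least $\beta^2$.
\end{itemize}
Let $E_j$ be the span of the cells $0,\ldots,2d+j$. By (a), these spaces satisfy (C1)
for every multiple of $K_0(s)$.

\medskip
{\bf The wave in the kernel.} Put $c_j(s)=\psi(s-j)$, so that
$\sum_{j\in\mathbb Z}c_j^2=\int\mu=1$. Let
\begin{equation}\label{z}
z(s)=\sum_{j=0}^{n-1}c_j(s)\,R^Tb_j\ \in\ \ker K_0(s).
\end{equation}
With $\Xi=\bigoplus\varphi_j'\Omega$ and $\varphi_j'=\beta/\rho_j^2$, differentiation gives
\[
Rz'=\sum_{j=0}^{n-1}\big(c_j'b_j+c_jb_j'-c_j\Xi b_j\big).
\]
The $b_j$ are unit vectors in fixed, mutually orthogonal planes, so $b_i^Tb_j'=0$ for
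all $i,j$. The vectors $b_{j-1}$ and $b_j$ share only the cell $j$, and
$\Omega_{21}=\nu$. Therefore
\[
b_j^T\Xi b_{j-1}=-b_{j-1}^T\Xi b_j=\nu J(s-j),
\]
while $b_i^T\Xi b_j=0$ for $|i-j|\ne1$. For $0<j<n-1$ it follows from (\ref{wave}) that
\[
b_j^TRz'=c_j'-\nu J(s-j)\,c_{j-1}+\nu J(s-j-1)\,c_{j+1}=0 .
\]
For $j=0$ and $j=n-1$ one term is missing, and the values are $\nu J(s)c_{-1}$ and
$-\nu J(s-n)c_n$. So the component $\zeta_0$ of $z'$ in $\ker K_0$ satisfies
\begin{equation}\label{leak}
\int_d^{n-d}\|\zeta_0\|\,\dd s\le\int_d^{n-d}\big(J(s)+J(s-n)\big)\dd s
\le\frac{2\beta}{d}=0.002 .
\end{equation}

Next we bound $z'$. By (\ref{wave}), $(\sum_j c_j'^2)^{1/2}\le20$. Also $\|\Xi\|\le10$. The
angle of $b_j$ in its plane is $\arctan(\rho_j/\rho_{j+1})$, and $|\rho'/\rho|\le5$, so
$\|b_j'\|\le5$. Hence
\begin{equation}\label{speed}
\|z'(s)\|\le35 .
\end{equation}

Let $v$ be the normalized sum of the first $2d$ terms of (\ref{z}) at $s=d$. Let $w$ be
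the normalized sum of the last $2d$ terms at $s=n-d=d+\ell$. Then $v\in E_0$, and $w$ lies
in the cells $\ell,\ldots,n$, so $w\perp E_k$. Before normalization, both sums have the
squared norm $\int_{-d}^d\mu\ge1-2\beta/d=0.998$. Since $\|z\|\le1$, we get
\begin{equation}\label{ends}
\|z(d)-v\|\le\sqrt{0.004}<0.07,\qquad\|z(d+\ell)-w\|<0.07 .
\end{equation}

{\bf The dissipative flow.} Put $\Lambda=(3500\,\ell)^2$ and
\begin{equation}\label{K}
K(t)=\Lambda\,\chi(t)\,K_0\big(d+\ell\tau(t)\big).
\end{equation}
We apply Lemma \ref{lem-follow} to $z(d+\ell\tau(t))$, with $\zeta=\ell\tau'\zeta_0$. Since
$\chi=1$ wherever $\tau'\ne0$, property (b) and (\ref{speed}) allow a choice of $\xi$ with
\[
\|\xi\|\le\frac{35\,\ell\,\tau'}{\beta\sqrt\Lambda}=\frac{\tau'}{10}.
\]
The flow of $\dot y=-Ky$ does not increase norms. By (\ref{leak}) and (\ref{ends}), the
solution that starts at $v$ ends within
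\[
0.07+0.1+0.004+0.07<1/4
\]
of $w$. This is (C2).

For $0\le s\le n$ we have $\|G(s)\|\le n+1\le Ck$ and $\|G'(s)\|=1$. So the three
coefficients of the polynomial $t\mapsto\Lambda K_0(d+\ell t)$ have norm at most $Ck^4$. As
$\chi$ and $\tau$ do not depend on $k$, (\ref{K}) is a chain of length $k$ with
\begin{equation}\label{smooth}
\|K^{(i)}(t)\|\le C_i\,k^4,\qquad i=0,1,2,\ldots.
\end{equation}

The same argument applies on $[0,1]$ with $\chi\equiv1$ and $\tau(t)=t$. For
$H(t)=I+\Lambda K_0(d+\ell t)$ and the initial value $v$, we then have $\cV_k\subset E_k$
and $w^Tx(1)\ge3/(4e)>1/4$. This proves the next theorem.

\begin{theorem}\label{th-quadratic}
For every integer $k\ge1$ there are a unit vector $v$ and real symmetric matrices
$H_0,H_1,H_2$, of order $4(k+402)$ and norm at most $Ck^4$, with the following
properties. The polynomial $H(t)=H_0+tH_1+t^2H_2$ satisfies $H(t)\ge I$ for all real $t$.
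Every $k$-round method for
\[
\dot x+H(t)x=0,\qquad x(0)=v,
\]
has an error larger than $1/4$ at $t=1$.
\end{theorem}

\begin{remark}\rm
The degree two is minimal. Let $H$ be affine with $I\le H(t)\le\kappa I$ on $[0,1]$, and
let $\|v\|=1$ and $0<\varepsilon<1$. Substitute $t=g(s)=(1+e^{-2s})^{-1}$. Then
$y(s)=e^{-s}(x(g(s))-v)$ belongs to $\LL$ and solves
\[
y'+(I+K)y=-e^{-s}Kv,\qquad K=2g(1-g)^2H(0)+2g^2(1-g)H(1).
\]
The right-hand side costs one round and has norm at most $2\kappa$. The two scalar
coefficients of $K$ have logarithmic derivatives bounded by $4$, so (\ref{cond}) holds with
$k=4$. The mean of $v+e^sy(s)$ over $[L,L+1]$ lies within $\kappa e^{-2L}$ of $x(1)$. Taking
$L=\ln(2\kappa/\varepsilon)$ and using Theorem \ref{th-upper}, we obtain $x(1)$ to accuracy
$\varepsilon$ in $O(\ln(2\kappa/\varepsilon))$ rounds.
\end{remark}

\subsection{The lower bounds}

{\bf Time-dependent coefficients.} To obtain the factor $\ln(1/\varepsilon)$ we join $q$
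copies of a chain of length $k$. Form the orthogonal sum
\[
\R v_1\oplus V_1^\circ\oplus\R v_2\oplus\cdots\oplus V_q^\circ\oplus\R v_{q+1},
\]
where each $V_i^\circ$ is a copy of $\{v,w\}^\perp$. The $i$-th copy of the chain acts on
$V_i=\R v_i\oplus V_i^\circ\oplus\R v_{i+1}$, with $v=v_i$ and $w=v_{i+1}$. Call its
subspaces $E_{i,j}$, and extend its matrix $K_i$ by zero on $V_i^\perp$. Put
\begin{equation}\label{joined}
H(t)=I+\sum_{i=1}^qK_i(t-3i),\qquad S=0,\qquad f=\mathbf 1_{[2,3]}\,v_1 .
\end{equation}
At most one copy is active at any time.

Let $Y_i$ be the sum of the summands to the left of $\R v_i$, and let
$F_{i,j}=Y_i\oplus E_{i,j}$. This space contains $V_l$ for $l<i$ and is orthogonal to $V_l$
for $l>i$. So it is invariant under $\phi(H(t))$ unless the $i$-th copy is active. In that
case (C1) shows that it is mapped into $F_{i,j+1}$, for $j<k$. Since
$F_{i,k}\subset F_{i+1,0}$, induction gives
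\[
\cV_{qk}\subset F_{q,k}\perp v_{q+1}.
\]

On the other hand, $x_\star(3)=(1-e^{-1})v_1$. At time $3i$ the solution lies in
$Y_i\oplus\R v_i$, so its projection on $V_i$ is a multiple of $v_i$. By (C2) and induction,
\[
v_{q+1}^Tx_\star(t)\ge(1-e^{-1})(3/4)^qe^{-(t-3)},\qquad t\ge3q+3 .
\]
Every $qk$-round method therefore has an error of at least
\begin{equation}\label{error}
\|v_{q+1}^Tx_\star\|_{L^2}\ge\frac{1-e^{-1}}{\sqrt2}\,(3/4)^qe^{-3q}>e^{-5q}\|f\|_{\LL}.
\end{equation}

For $\theta\le2$ we use the chain of Subsection \ref{sub-rough}, and for $\theta>2$ that of
Subsection \ref{sub-smooth}. By (\ref{rough}), (\ref{smooth}) and interpolation between
consecutive derivatives, the system (\ref{joined}) belongs to
$\mathbf C(\theta,C_\theta k^{2+\theta_*})$, where $C_\theta$ is independent of $k$ and $q$.

\medskip
{\bf Constant coefficients.} Let $\theta$ be an integer. We turn the time dependence of
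(\ref{joined}) into convection. As (\ref{error}) is strict and $\|\cL^{-1}\|\le1$, we may
replace $f$ by a $C^\infty$ multiple of $v_1$ supported in $(2,3)$ and keep
$\|v_{q+1}^Tx_\star\|_{L^2}>e^{-5q}\|f\|_{\LL}$. Then $x_\star$ is smooth, vanishes for
$t\le2$, and equals $e^{-t}$ times a constant vector for large $t$.

For a large integer $M$ put $h=M^{-1/2}$. Let $Z$ be the cyclic block shift,
$(ZX)_i=X_{i+1}$, and define the constant matrices
\[
\mathbf H=\mathrm{diag}\big(H(h),H(2h),\ldots,H(Mh)\big),\qquad
\mathbf S=\frac{Z-Z^{-1}}{2h}.
\]
Since $H=I$ near both ends of $[0,Mh]$, its periodic extension is smooth. For any blocks
$N_i$ we have
\[
[Z^{\pm1},\mathrm{diag}(N_i)Z^l]=\mathrm{diag}(N_{i\pm1}-N_i)\,Z^{l\pm1}.
\]
So $\ad_{\mathbf S}^j\mathbf H$ is a sum of $2^j$ terms. Each is $\pm(2h)^{-j}$ times a block
diagonal matrix of $j$-th differences of $H$, times a power of $Z$. Hence
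$\|\ad_{\mathbf S}^j\mathbf H\|\le\sup_t\|H^{(j)}(t)\|$, and the new system lies in the same
class as (\ref{joined}).

Take $g\in C_c^\infty(0,1)$ with $\int g^2=1$. The function $u(t,s)=g(t-s)x_\star(s)$ solves
$(\partial_t+\partial_s+H(s))u=g(t-s)f(s)$. Put $X_i(t)=u(t,ih)$ and
$\mathbf f_i(t)=g(t-ih)f(ih)$. By Taylor's formula, the $i$-th block of the residual
$\dot X+(\mathbf H+\mathbf S)X-\mathbf f$ has $L^2$ norm $O(h^2e^{-ih})$, with an additional
$O(h^{-1}e^{-1/h})$ for $i=1$ and $i=M$. The exact solution $X_\star$ differs from $X$ by at
most the norm of the residual. So, as $M\to\infty$, Riemann sums give
\[
h\|\mathbf f\|_{\LL}^2\to\|f\|_{\LL}^2,\qquad
h\sum_{i=1}^M\|v_{q+1}^TX_{\star,i}\|_{L^2}^2\to\|v_{q+1}^Tx_\star\|_{L^2}^2 .
\]
The spaces $\C^M\otimes F_{i,j}$ are invariant under $\mathbf S$, and a function of
$\mathbf H$ raises $j$ by at most one. After $qk$ rounds every block of the output is
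therefore orthogonal to $v_{q+1}$. For large $M$ the error again exceeds
$e^{-5q}\|\mathbf f\|_{\LL}$.

It remains to choose $k=\lfloor(\kappa/C_\theta)^{1/(2+\theta_*)}\rfloor$ and
$q=\lfloor\frac15\ln(1/\varepsilon)\rfloor$. Together with (\ref{upper}), the two
constructions give the main result.

\begin{theorem}\label{th-main}
Let $\theta\ge0$ and $\theta_*=\min\{\theta,2\}$. There are positive constants $c_\theta$ and
$\kappa_\theta$ such that, for all $\kappa\ge\kappa_\theta$ and $0<\varepsilon\le e^{-5}$,
\[
c_\theta\,\kappa^{1/(2+\theta_*)}\ln\frac1\varepsilon\ \le\ N(\theta,\kappa,\varepsilon)\
\le\ C\,\kappa^{1/(2+\theta_*)}\ln\frac1\varepsilon .
\]
The multilevel WR-HSS method attains the upper bound. The lower bound holds already for real
systems with $S=0$. If $\theta$ is an integer, it also holds already for constant real
matrices with $H\ge I$ and $\|\ad_S^jH\|\le\kappa$, $0\le j\le\theta$.
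\end{theorem}

{\bf Methods that leave the subspaces.} For the examples with $S=0$, the restriction to
$\cV_m$ is not essential. Consider a randomized algorithm that knows the data and keeps a
working subspace, initially $\cV_0$. In a round it learns the action of all $\phi(H(t))$ on
this subspace, and the results are added to the subspace. It has no other access to $H$. At
any moment it may also add vectors of its own choice, at most $B$ in total. Its output takes
values in the final subspace. The usual device of a hidden random rotation (compare
\cite{Chewi,DEM}) gives the following.

\begin{lemma}\label{lem-random}
Let a system with $S=0$ have the solution $x_\star$, and let $w\perp\cV_m$ be a unit vector.
Fix $B<\infty$, $\delta>0$ and an algorithm of this kind with $m$ rounds. Then there is a
system, unitarily equivalent to $H\otimes I_M$ with the data tensored by $e_1$, on which with
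probability at least $1-\delta$ the error at every time $t$ is at least
$(1-\delta)|w^*x_\star(t)|$.
\end{lemma}

\begin{proof}
Use the matrices $O(H(t)\otimes I_M)O^*$, with $O$ a Haar unitary matrix on
$\C^r\otimes\C^M$. After $j$ rounds we reveal the restriction of $O$ to
$\mathcal Z=\cV_j\otimes e_1+\C^r\otimes Y$, where $Y\subset\C^M$ is initially zero. We
maintain three properties: the working subspace lies in $O\mathcal Z$; what has been revealed
determines all answers so far; and conditionally on the history, $O$ is a uniformly
distributed isometry from $\mathcal Z^\perp$ onto $(O\mathcal Z)^\perp$. A round replaces $j$
by $j+1$ and preserves them.

An added vector outside $O\mathcal Z$ may be replaced by its normalized component orthogonal
to $O\mathcal Z$. Its preimage is then uniform on the unit sphere of $\mathcal Z^\perp$. With
auxiliary randomness, we can write this preimage as the normalized projection on
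$\mathcal Z^\perp$ of a standard Gaussian vector $\sum_{i=1}^re_i\otimes\gamma_i$ that is
independent of the past. Adding $\gamma_1,\ldots,\gamma_r$ to $Y$ restores the three
properties.

At the end, $Y$ lies in the span of $rB$ independent Gaussian vectors. The expected squared
length of the projection of $e_1$ on $Y$ is thus at most $rB/M$. The contraction
$w^*\otimes I$ maps $\mathcal Z$ into $Y$, and maps $x_\star(t)\otimes e_1$ to
$(w^*x_\star(t))e_1$. So the error is at least $|w^*x_\star(t)|\,\mathrm{dist}(e_1,Y)$. For
large $M$, Markov's inequality and averaging over $O$ complete the proof.
\end{proof}

\section{Conclusions}\label{sec-concl}

We have determined, up to constants, how many rounds of Hermitian solves are needed for the
system (\ref{lde}) in each H\"older class. With only the bounds $I\le H\le\kappa I$, the
order $\sqrt\kappa$ of the WR-HSS method is the right one. The WR-HSS factor itself does not
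improve with smoothness. A multilevel combination of its two half steps does, and reaches
$\kappa^{1/3}$ with one derivative and $\kappa^{1/4}$ with two. No $m$-round method can lower
the exponent further, even for coefficients that are quadratic in time.

The analysis assumes continuous time and exact solves, and we have not tried to optimize the
constants. A discrete-time version of the multilevel method remains to be analyzed. It also
remains open whether the barrier persists for discretizations of (\ref{pde}) with a
degenerate diffusion tensor, or when solves with time averages of $H$ are allowed.

\end{document}
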